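# Eigenvalues of stochastic Hamiltonian systems when Peng's condition fails at every time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-dimensional linear stochastic Hamiltonian systems with boundary conditions whose coefficients are deterministic, continuous and satisfy the monotonicity condition. Under Peng's condition $H_{23}=-H_{33}H_{13}$, Jing and Wang constructed eigenvalues $\lambda_m\asymp m^2$. We determine the possible orders of growth when this condition fails at every time. For $1\le p<2$, a positive nondecreasing sequence $\mu_m$ is the order of growth of the eigenvalues of some such system with $H_{33}\in W^{1,p}$ if and only if $\inf\mu_m/m^2>0$ and $\sum\mu_m^{p-2}<\infty$. Thus quadratic growth is possible exactly when $p<3/2$. In the Hölder scale it is possible exactly for exponents below $1/2$, and at exponent $1/2$ there is at most one eigenvalue. Necessity rests on an inequality of Lieb–Thirring type. Sufficiency is proved with systems in which every coefficient except $H_{33}$ is constant.

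**Keywords:** Stochastic Hamiltonian system; Forward-backward SDE; Eigenvalue problem; Singular Riccati equation; Lieb–Thirring inequality.

**2020 MSC:** 60H10; 34L15; 34F05; 34A55.

## 1. Introduction

Fix $T>0$ and a one-dimensional Brownian motion $B$ with augmented natural filtration $\mathbb F$. We study the scalar system

$$
\begin{cases}
dx_t=[H_{21}x_t+(H_{22}-\lambda h_{22})y_t+H_{23}z_t]\,dt+[H_{31}x_t+H_{32}y_t+H_{33}z_t]\,dB_t,\\
-dy_t=[H_{11}x_t+H_{12}y_t+H_{13}z_t]\,dt-z_t\,dB_t,\\
x_0=0,\qquad y_T=0.
\end{cases}\tag{1.1}
$$

Solutions are $\mathbb F$-adapted and square integrable on $[0,T]\times\Omega$, with $x,y$ continuous. A real number $\lambda$ is an *eigenvalue* if there is a nonzero solution. Throughout, $H_{ij}=H_{ji}$ and $h_{22}<0$ are deterministic continuous functions on $[0,T]$. We always assume the monotonicity condition: for some $\beta>0$,

$$-H_{11}x^2+H_{22}y^2+2H_{23}yz+H_{33}z^2\le-\beta(x^2+y^2+z^2).\tag{1.2}$$

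We write $\lambda_m\asymp\mu_m$ if $\lambda_m/\mu_m$ stays between two positive constants.

Peng [11] introduced this problem. For constant coefficients with $h_{22}=H_{22}$, he obtained an unbounded sequence of simple eigenvalues under the additional condition

$$H_{23}=-H_{33}H_{13}.\tag{1.3}$$

Jing and Wang [2] showed that these eigenvalues satisfy $\lambda_m\asymp m^2$. In [3] they allowed continuous time-dependent coefficients, kept (1.3), and again constructed eigenvalues of order $m^2$. Systems with Poisson jumps and with regime switching are treated in [13] and [1]. For other perturbations of $H$, the first eigenvalue is constructed in any dimension in [11, 1]. We know of no published result on the higher eigenvalues of (1.1) without (1.3).

An arbitrarily small change of the coefficients destroys (1.3). It is therefore natural to ask which orders of growth are possible without it, and in particular whether the quadratic law can survive in the class of continuous coefficients used in [3]. We answer this when (1.3) fails at every time.

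**Assumption 1.1.** In addition to the standing hypotheses, $b:=H_{23}+H_{33}H_{13}$ has no zero in $[0,T]$.

**Theorem 1.2.** *Under Assumption 1.1 the eigenvalues are positive and simple, and they form a sequence $\lambda_1<\lambda_2<\cdots$, possibly finite or empty. There is a constant $C$, depending only on $\beta$, $\min|b|$ and the sup norms of the coefficients, such that the following hold.*

1. *$m^2\le CT^2\lambda_m$.*
2. *If $H_{33}$ is absolutely continuous, then for all $v>0$ and $1<p<2$,*
$$\#\{m:\lambda_m\le v\}\le1+Cv\int_0^T(-\dot H_{33}-v)_+\,dt,\tag{1.4}$$
$$\sum_{m\ge2}\lambda_m^{p-2}\le\frac{C(2-p)}{p(p-1)}\int_0^T(-\dot H_{33})_+^p\,dt.\tag{1.5}$$
3. *If $H_{33}\in C^{1/2}$, in particular if $H_{33}\in W^{1,2}$, there is at most one eigenvalue.*

Our main result is that there are no further restrictions on the order of growth. The examples have the form

$$dx_t=[(\lambda-1)y_t+z_t]\,dt+[y_t-\xi(t)z_t]\,dB_t,\qquad -dy_t=x_t\,dt-z_t\,dB_t,\qquad x_0=y_T=0,\tag{1.6}$$

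with $2<\xi<3$. This system satisfies Assumption 1.1 with $H_{33}=-\xi$ and $b\equiv1$.

**Theorem 1.3.** *Let $\{\mu_m\}_{m\ge1}$ be positive and nondecreasing.*

*(a) Let $1\le p<2$. There is a system satisfying Assumption 1.1, with $H_{33}\in W^{1,p}$, whose full sequence of eigenvalues is infinite and satisfies $\lambda_m\asymp\mu_m$, if and only if*

$$\inf_m\frac{\mu_m}{m^2}>0\qquad\text{and}\qquad\sum_m\mu_m^{p-2}<\infty.$$

*(b) Let $0<\alpha<1/2$. There is such a system with $H_{33}\in C^\alpha$ if and only if $\inf_m\mu_m/m^2>0$.*

*In both cases one can take a system (1.6) with $\xi$ nondecreasing. In (a), $\|\dot\xi\|_{L^p}$ can be made arbitrarily small.*

**Corollary 1.4.** *Among systems satisfying Assumption 1.1, the growth $\lambda_m\asymp m^\gamma$ occurs with $H_{33}\in W^{1,p}$, $1\le p<\infty$, if and only if $\gamma\ge2$ and $\gamma(2-p)>1$. In particular, $\lambda_m\asymp m^2$ occurs with $H_{33}\in W^{1,p}$ if and only if $p<3/2$. It occurs with $H_{33}\in C^\alpha$ if and only if $\alpha<1/2$.*

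**Remark 1.5.** The mechanism is as follows. The Riccati equation of (1.1) has a pole at $H_{33}(t)$, and (1.3) removes it. Without (1.3), the solution belonging to $\lambda_m$ must cross the pole at least $m-1$ times. Each crossing costs at least a constant times $\lambda_m^{p-2}$ in $\int|\dot H_{33}|^p$. Our construction reaches this bound by letting many nearly equal eigenvalues share the same fast movements of $H_{33}$. It prescribes their order of growth, not their exact values. We do not treat the case in which $b$ vanishes on part of $[0,T]$.

The use of a Riccati equation and its dual comes from [11, 3]. We combine the two by a Prüfer angle. Near the pole our equation is a perturbation of the real Loewner equation. For that equation, the role of the exponent $1/2$, the capture of points by square-root driving functions and the logarithmic time change are known from [9, 7, 4, 8], and Lemma 5.4 adapts those ideas. The passage from (1.4) to (1.5) follows Lieb and Thirring [6]. The construction is similar in spirit to those of embedded Schrödinger eigenvalues in [10, 12].

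Sections 2 and 3 reduce the eigenvalue problem to a singular ODE. Section 4 proves Theorem 1.2. Section 5 constructs eigenvalues, Section 6 excludes all others, and Section 7 deduces Theorem 1.3. Two technical lemmata are proved in the Appendix.

## 2. Preliminaries

### 2.1 The Riccati equation in angular form

Put $\xi=-H_{33}\ge\beta$ and

$$Q_\lambda=H_{11}\sin^2\theta+2H_{12}\sin\theta\cos\theta+(H_{22}-\lambda h_{22})\cos^2\theta,$$
$$D=H_{13}\sin\theta+H_{23}\cos\theta,\qquad S=\sin\theta+\xi\cos\theta.$$

We consider the equation

$$\dot\theta=Q_\lambda+\frac{D^2\cos\theta}{S},\tag{2.1}$$

which is $\pi$-periodic in $\theta$. With $q=\tan\theta$ and $u=-q-\xi$ it becomes

$$\dot q=V-\frac{(b-H_{13}u)^2}{u},\qquad V=H_{11}q^2+2H_{12}q+H_{22}-\lambda h_{22}.\tag{2.2}$$

For $b=0$ this is the dual Riccati equation of [3]. We read $1/u=-\cos\theta/S$ as $0$ when $\cos\theta=0$.

A *contact* is a time at which $u=0$. The *energy* of $\theta$ is $\int u^{-2}dt$. A *finite-energy solution* is an absolutely continuous function of finite energy satisfying (2.1) almost everywhere. For such a solution, $\dot\theta$ and $1/S$ belong to $L^2$. At a zero of $\cos\theta$ we have $\dot\theta=H_{11}>0$. Hence these zeros are isolated, and the levels $\pi/2+\pi\mathbb Z$ are crossed only upwards.

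An *eigen-angle* is a finite-energy solution on $[0,T]$ with

$$\theta(0)=0,\qquad\theta(T)=\pi/2+N\pi.$$

The integer $N\ge0$ is its *winding number*.

### 2.2 Comparison and compactness

**Lemma 2.1.** *Let $\theta_1,\theta_2$ be finite-energy solutions on $[s,t]$ with parameters $\lambda'\le\lambda''$ and $\theta_1(s)\le\theta_2(s)$. Then $\theta_1\le\theta_2$ on $[s,t]$. If either assumed inequality is strict, then $\theta_1<\theta_2$ on $(s,t]$.*

*Proof.* The last terms of (2.1) for the two solutions differ by at most $C|\theta_2-\theta_1|/|S_1S_2|$, and $1/|S_1S_2|\in L^1$. Therefore

$$\dot\theta_2-\dot\theta_1=g(t)(\theta_2-\theta_1)+(\lambda''-\lambda')|h_{22}|\cos^2\theta_2$$

with $g\in L^1$. Solve this linear equation, and use that $\cos\theta_2\neq0$ almost everywhere. ∎

**Lemma 2.2.** *Let $\xi^{(i)}\to\xi$ uniformly, the other coefficients being fixed. Suppose each $\xi^{(i)}$ has an eigen-angle with winding number $N$, parameter $|\lambda^{(i)}|\le K$ and energy at most $K$. Then so does $\xi$, with a limit point of $\{\lambda^{(i)}\}$ as parameter.*

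*Proof.* The derivatives $\dot\theta^{(i)}$ are bounded in $L^2$. So along a subsequence the parameters converge and $\theta^{(i)}\to\theta$ uniformly. By Fatou's lemma, $\theta$ has energy at most $K$. The functions $1/u^{(i)}$ then converge to $1/u$ almost everywhere. They are bounded in $L^2$, so they converge in $L^1$, and we can pass to the limit in (2.1). ∎

We also use the Poincaré–Miranda theorem [5]. It states that a continuous map $F:\prod_{j=1}^n[c_j,d_j]\to\mathbb R^n$ has a zero if, for every $j$, $F_j\le0$ where the $j$th coordinate is $c_j$ and $F_j\ge0$ where it is $d_j$.

## 3. Formulation in terms of the Riccati equation

**Proposition 3.1.** *Under Assumption 1.1, $\lambda$ is an eigenvalue if and only if (2.1) has an eigen-angle with parameter $\lambda$. Every eigenvalue is simple.*

*Proof.* Let $(x,y,z)$ be a nonzero solution. Put $X=(x,y)^\top$ and $M(t)=\mathbb E[X_tX_t^\top]$. Then $\mathbb E\sup|X_t|^2<\infty$, $M$ is absolutely continuous, and $M\not\equiv0$.

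**Step 1: $\det M\equiv0$.** Fix $t$. On an extension of the probability space, let $B'$ be a Brownian motion whose restriction to $[0,t]$ is independent of $B$ and whose increments after $t$ are those of $B$. Let $(x',y',z')$ be the same functional of $B'$ as $(x,y,z)$ is of $B$. On $[t,T]$ the drift of $xy'$ is

$$-H_{11}xx'+(H_{22}-\lambda h_{22})yy'+H_{23}(yz'+y'z)+H_{33}zz',\tag{3.1}$$

which is symmetric in the two solutions. Thus $xy'-x'y$ is a martingale on $[t,T]$, and it vanishes at $T$. Since $X_t$ and $X_t'$ are independent with the same law,

$$2\det M(t)=\mathbb E(x_ty_t'-x_t'y_t)^2=0.$$

**Step 2: the angle.** Let $I$ be a component of the relatively open set $\{t:\operatorname{tr}M(t)>0\}$. On $I$, $M/\operatorname{tr}M$ is a locally absolutely continuous projection of rank one. Hence $X=R(\sin\theta,\cos\theta)^\top$ with $\theta$ deterministic and locally absolutely continuous.

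The diffusion coefficient of $x$ is $\zeta=RD-\xi z$. Itô's formula applied to $x\cos\theta-y\sin\theta=0$ gives

$$zS=RD\cos\theta,\qquad R\dot\theta=RQ_\lambda+Dz.$$

Since $b\neq0$, the function $D^2+S^2$ is bounded below by a positive constant. So $S=0$ implies $D\cos\theta\ne0$, and therefore $S\neq0$ almost everywhere on $I$. With $\sigma=D/S$ we obtain (2.1) and

$$z=R\sigma\cos\theta,\qquad\zeta=R\sigma\sin\theta.$$

As $\sigma^2\operatorname{tr}M=\mathbb E(z^2+\zeta^2)$ is integrable, both $\sigma$ and $1/S$ belong to $L^2_{\rm loc}(I)$.

**Step 3: $I=[0,T]$.** On $I$ we have $dR=\sin\theta\,dx+\cos\theta\,dy$. This has the form

$$dR=R\,[g_0\,dt+\sigma(dB+g_1\,dt)]\tag{3.2}$$

with $g_0,g_1$ bounded and deterministic. Extend $g_1$ by zero. Let $\mathbb Q$ be the Girsanov measure under which $B+\int g_1dt$ is a Brownian motion. For $s<t$ in $I$,

$$\mathbb E_{\mathbb Q}|R_t|=\mathbb E_{\mathbb Q}|R_s|\exp\int_s^tg_0 .$$

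Thus $\mathbb E_{\mathbb Q}|R_t|$ has a positive lower bound on $I$. The density of $\mathbb Q$ is in $L^2$, so $\operatorname{tr}M$ has one too. Hence $I$ is closed, and $I=[0,T]$.

The boundary conditions now make $\theta$ an eigen-angle, after subtracting a multiple of $\pi$. Moreover, every nonzero solution has $y_0\neq0$. Since $y_0$ is deterministic, $\lambda$ is simple.

Conversely, an eigen-angle has $\sigma\in L^2(0,T)$. Solve (3.2) with $R_0=1$. Reversing the computation shows that $R(\sin\theta,\cos\theta,\sigma\cos\theta)$ is a square-integrable solution of (1.1). ∎

In particular, $y$ has exactly $N$ zeros in $[0,T)$, and they are deterministic.

## 4. Bounds for the eigenvalues

*Proof of Theorem 1.2.* Apply Itô's formula to $xy$. By (3.1) with two equal solutions, and by (1.2), every eigenvalue satisfies $\lambda\ge\lambda_*:=\beta/\|h_{22}\|_\infty$.

By Lemma 2.1, the winding number is a strictly increasing function of the eigenvalue. So the eigenvalues can be listed in increasing order, and $\lambda_m$ has winding number $N\ge m-1$.

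(1) For $q\ge0$ we have $|u|\ge\beta$, so (2.2) gives $\dot q\le C(q^2+\lambda)$. The passage of $q$ from $0$ to $+\infty$ therefore takes time at least $\pi/(2C\sqrt\lambda)$. It occurs on $N+1\ge m$ disjoint intervals.

(2) Choose $\kappa>0$ so small that, for $\lambda\ge\lambda_*$,

$$\frac{(b-H_{13}u)^2}{u}-V\ge\frac\kappa u\qquad\text{whenever }0<u\le\frac\kappa\lambda.$$

This is possible because $V\le C\lambda\le C\kappa/u$ in this range.

Let $\lambda_m\le v$. Between consecutive zeros of $\cos\theta$, $u$ runs from $+\infty$ to $-\infty$. So there are $N$ disjoint intervals on which $u$ goes from $\kappa/v$ to $0$ while staying between these values. On each of them $\dot u\ge v-\dot\xi$. Hence

$$(m-1)\frac\kappa v\le\int_0^T(\dot\xi-v)_+\,dt,$$

which is (1.4). Multiplying by $v^{p-2}$ and integrating in $v$, we get

$$\frac\kappa{2-p}\sum_{m\ge2}\lambda_m^{p-2}
=\kappa\int_0^\infty\#\{m\ge2:\lambda_m\le v\}\,v^{p-3}dv
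\le\frac1{p(p-1)}\int_0^T\dot\xi_+^p\,dt.$$

(3) If $N\ge1$, there is a contact $\tau$. Since $\theta\in W^{1,2}\subset C^{1/2}$, we have $|u(t)|\le C|t-\tau|^{1/2}$ near $\tau$. This makes the energy infinite. Thus only $N=0$ is possible. ∎

## 5. The existence of eigenvalues

In this section and the next we work with (1.6). A *driver* is a nondecreasing absolutely continuous function $\xi:[0,T]\to(2,3)$. Equation (2.2) reads

$$\dot q=V-\frac1u,\qquad\dot u=\frac1u-V-\dot\xi,\qquad V=(u+\xi)^2+\lambda-1.\tag{5.1}$$

For $|u|\le1$ we have $\lambda\le V\le\lambda+15$. Let $\Lambda_1$ be sufficiently large in terms of $T$, and put

$$\Lambda_k=10^{4(k-1)}\Lambda_1,\qquad\ell_k=\Lambda_k^{-1/2}.$$

**Theorem 5.1.** *Let $0\le n_k\le T/(100\ell_k)$ be integers, infinitely many of them nonzero. Let $1\le p<2$ and $\varepsilon>0$. There are drivers $\xi_0\in C^{1/2}$ and $\xi$ such that*

$$\int_0^T\dot\xi_0^p\,dt\le C_p\Big(\ell_1+\sum_kn_k\Lambda_k^{p-2}\Big),\qquad\|\dot\xi-\dot\xi_0\|_{L^p}\le\varepsilon,$$

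*where the series may diverge, and such that (1.6) with driver $\xi$ has exactly the following eigenvalues: one with winding number zero and, for every $k$, $n_k$ eigenvalues in $(\Lambda_k,2\Lambda_k)$ with positive winding number.*

The proof is completed in Section 6. The numbers $n_k$ and $p$ are fixed until then.

### 5.1 Contacts

Let $\lambda>0$. A *trajectory* is a continuous function $\theta$ that has finitely many contacts and solves (2.1) between them. Its energy may be infinite.

Since $\dot u<0$ for $-1\le u<0$, a contact can only be approached from $u>0$. While $0<u\le1$, the function $u+\xi+(\lambda+15)t$ is nondecreasing. So a solution either continues or ends with $u\to0$.

At a contact, a trajectory *passes* if $u<0$ immediately afterwards, and *returns* if $u>0$. After a passage, $q$ must travel from $0$ to $+\infty$ before the next contact. This takes time at least $\pi/(2\sqrt\lambda)$, because $\dot q\le q^2+\lambda$ for $q\ge0$.

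Let $u,\tilde u$ have the same sign, lie in $[-1,1]$, and solve (5.1) with data $(\lambda,\xi)$ and $(\tilde\lambda,\xi+e)$, where $e$ is constant. Since $1/u$ decreases on each half-line,

$$\frac d{dt}|u-\tilde u|\le8|u-\tilde u|+8|e|+|\lambda-\tilde\lambda|.\tag{5.2}$$

**Lemma 5.2.** *(a) From a contact at $\tau<T$ there is a unique passing continuation. If $\xi$ is constant just after $\tau$, there is also a unique returning continuation.*

*(b) A finite-energy solution passes at every contact, and hence is a trajectory.*

*Proof.* (a) Start from $u(\tau)=-\epsilon$, respectively $u(\tau)=\epsilon$. On a short interval independent of small $\epsilon>0$, (5.1) gives $\sqrt{t-\tau}\le|u|\le1$. By (5.2) these solutions converge as $\epsilon\to0$. The same inequality gives uniqueness.

(b) Just after a contact $\tau$,
$$u(t)\le\int_\tau^t|u|^{-1}\le C\sqrt{t-\tau}.$$
If $u\ge0$ on a right neighbourhood of $\tau$, the energy would be infinite. So $u<0$ at times arbitrarily close to $\tau$, and $u$ decreases while it lies in $[-1,0)$. ∎

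### 5.2 The initial driver

A *gate of level $k$ with apex $a$* has *window* $[a-\Lambda_k^{-2},a+\Lambda_k^{-2}]$ and *ramp* $(a-\Lambda_k^{-2},a]$.

For each $k$ with $n_k\ge1$, choose $n_k-1$ nonoverlapping intervals of length $15\ell_k$ in $[0,T/2]$ that meet no window of lower level. In the $j$th interval from the left, place gates of level $k$ with apexes $a_j$ and $a_j'$, at distances $7\ell_k$ and $14\ell_k$ from its left end. Place one more with apex $a^*=T-\frac43\ell_k$. We suppress $k$ in the notation for apexes.

There is enough room for this. The interval $[0,T/2]$ contains at least $T/(50\ell_k)$ consecutive intervals of length $15\ell_k$. The number of them that meet lower windows is at most

$$\sum_{j<k}2n_j\big(2+\Lambda_j^{-2}/\ell_k\big)\le T/(100\ell_k).$$

Put $J_k=[T-\ell_k,T-\ell_k/2]$. All windows and all the intervals $J_k$ are pairwise disjoint. Each window of level $k$ is immediately preceded by an interval of length $6\ell_k$ that meets no ramp of level at most $k$.

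Define $\xi_0$ by $\xi_0(0)=9/4$ and the following rules.

- On the ramp with apex $a$, $\dot\xi_0(t)=4(a-t)^{-1/2}$.
- On each $J_k$, $\dot\xi_0$ is an increasing function with values in $[1,2]$ and a jump at every interior rational point.
- Elsewhere $\dot\xi_0=0$.

A ramp of level $k$ raises $\xi_0$ by $8/\Lambda_k$ and contributes $C_p\Lambda_k^{p-2}$ to $\int\dot\xi_0^p$. So $\xi_0<5/2$, and the first bound in Theorem 5.1 holds.

We call a driver *$k$-admissible* if:

- $\dot\xi=\dot\xi_0$ outside the ramps of level at most $k$ and the intervals $J_1,\dots,J_k$;
- on those ramps, $\dot\xi$ is in $L^p$ and is locally bounded outside a finite set;
- on $J_1,\dots,J_k$, the function $\xi-\xi_0$ is smooth and $\sup|\dot\xi-\dot\xi_0|<1$.

A $(k-1)$-admissible driver is $k$-admissible. No admissible driver is $C^1$ on any subinterval of any $J_j$.

For a $k$-admissible driver, the part of $\xi(t)-\xi(s)$ gained outside the ramps of level at most $k$ is bounded by

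$$3(t-s)+\sum_{j>k}\Big(2+\frac{t-s}{\ell_j}\Big)\frac8{\Lambda_j}\le\frac1{100\Lambda_k}+4(t-s).\tag{5.3}$$

If $\Lambda_{k+1}^{-2}\le t-s\le\Lambda_k^{-2}$, then $[s,t]$ meets at most one ramp of level at most $k$. That ramp contributes at most $8\sqrt{t-s}$ to $\xi_0(t)-\xi_0(s)$. Together with (5.3), this proves $\xi_0\in C^{1/2}$.

In the rest of this section, $\Lambda=\Lambda_k$.

**Lemma 5.3.** *Let $\xi$ be $k$-admissible, and let $\theta$ be a trajectory with $\theta(0)=0$ and $0<\lambda\le2\Lambda$.*

*(a) All its contacts lie on ramps of level at most $k$.*

*(b) If $\lambda\ge\Lambda$, then $0<u\le2/\Lambda$ at the left end of every window of level $k$.*

*Proof.* (a) For $0<u\le1/(4\Lambda)$ we have $\dot u\ge\Lambda-\dot\xi$. The right half of a window of level at most $k$ has length at least $\Lambda^{-2}$, and $\dot\xi=0$ there. So it contains no contact after the apex, and $u\notin[0,1/(4\Lambda))$ at its right end. The latter also holds at $t=0$.

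A contact before the next ramp of level at most $k$ would therefore require a descent from $1/(4\Lambda)$ to $0$ on some interval $[s,t]$. This gives $\xi(t)-\xi(s)\ge1/(4\Lambda)+\Lambda(t-s)$, contrary to (5.3).

(b) There is no contact in the preceding interval of length $6\ell_k$. While $u\notin(0,2/\Lambda]$, we have $\dot q\ge q^2+\Lambda/3$. If this persisted, $\theta$ would increase by $\pi$ within time $\pi\sqrt3\,\ell_k<6\ell_k$. That forces a contact, because the contact angles $-\arctan\xi+\pi\mathbb Z$ are nonincreasing. So $u$ enters $(0,2/\Lambda]$. It stays there, since $\dot u<0$ near $u=2/\Lambda$. ∎

The next lemma shows that a gate captures these solutions and sorts them by their parameters.

**Lemma 5.4.** *Suppose $\dot\xi=4(a-t)^{-1/2}$ on a ramp of level $k$. Let $\lambda\in[\Lambda,2\Lambda]$, and let $0<u\le3/\Lambda$ at the left end of the ramp. Then $u>0$ before $a$, and $u(a)=0$.*

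*For every $\eta>0$ there is $h(\eta)>0$, depending only on $\eta$ and $\Lambda$, with the following property. Two such solutions with the same driver and with $\tilde\lambda-\lambda\ge\eta$ satisfy $\tilde u<u$ on $[a-h(\eta),a)$.*

*Proof.* The function $w=u/\sqrt{a-t}$ starts in $(0,3]$ and satisfies

$$(a-t)\dot w=\frac1w+\frac w2-4-\sqrt{a-t}\,V,\qquad0\le\sqrt{a-t}\,V\le3.$$

The right side is positive for $w<1/7$, and at most $-7/4$ for $1/2\le w\le3$. So $w$ stays positive, and $w\le1/2$ from $t_0=a-\Lambda^{-2}/9$ onwards. This proves the first assertion. Next,

$$\frac d{dt}(u-\tilde u)=-\Big(\frac1{u\tilde u}+u+\tilde u+2\xi\Big)(u-\tilde u)+\tilde\lambda-\lambda.$$

The integrating factor $G$ with $G(t_0)=1$ satisfies $G(t)\ge((a-t_0)/(a-t))^4$. Hence $G(t)(u-\tilde u)(t)\ge-1+\eta\int_{t_0}^tG$, which is positive for $t$ close to $a$. ∎

### 5.3 Two ways of modifying a driver

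The following lemmata are proved in the Appendix. The first carries several solutions across $u=0$ with finite energy. It uses the value of the driver as the independent variable. Fix $r\in(1,2)$ with $r(p-1)<1$.

**Lemma 5.5.** *Let $0<h\le\delta^2$ and $0<\delta\le1/\Lambda$. At a time $t_0$, let a driver value $\bar\xi\in(2,3-6\delta)$ and values $0<u_i\le2\delta$ be given, with parameters in $(0,2\Lambda]$, for $1\le i\le n$. The system*

$$\frac{dt}{d\xi}=\psi:=\frac h{1000\,\delta}\Big(\frac{\min_i|u_i|}\delta\Big)^r,\qquad
\frac{du_i}{d\xi}=-1+\psi\Big(\frac1{u_i}-V_i\Big),\tag{5.4}$$

*where $\psi/u_i=0$ if $u_i=0$, has a unique solution for $\bar\xi\le\xi\le\bar\xi+6\delta$. It depends continuously on $\bar\xi$, the initial values and the parameters, and*

$$-\tfrac32\le du_i/d\xi\le-\tfrac12 .$$

*In particular, the final values lie in $[-9\delta,-\delta]$.*

*Inverting $t(\xi)$ gives a driver on a time interval shorter than $h$, whose slope is locally bounded outside a finite set. For this driver the $u_i$ solve (5.1), and*

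$$\int u_i^{-2}dt\le Ch\delta^{-2},\qquad\int\dot\xi^p\,dt\le Cn\,\delta^ph^{1-p},\tag{5.5}$$

*with $C=C(r,p)$.*

We call this operation a *sweep*. The second lemma adjusts terminal values.

**Lemma 5.6.** *Suppose $\xi$ is not $C^1$ on any subinterval of an interval $J\subset[s,T]$. Let $\theta_1,\dots,\theta_n$ solve (2.1) on $[s,T]$ without contacts, with distinct parameters. There is an $n$-dimensional space of smooth functions $\phi$, supported in the interior of $J$, on which the map*

$$\phi\longmapsto(\theta_1(T),\dots,\theta_n(T))$$

*has invertible derivative at $0$. Here $\xi$ is replaced by $\xi+\phi$, and the values $\theta_i(s)$ are kept fixed.*

### 5.4 Creating a cluster of eigenvalues

**Proposition 5.7.** *Let $n=n_k\ge1$, and let $\xi$ be $(k-1)$-admissible. Fix finitely many of its eigenvalues in $(0,2\Lambda_{k-1}]$, none if $k=1$, and call them old. For every $\varepsilon>0$ there is a $k$-admissible driver $\tilde\xi$ with $\tilde\xi(0)=\xi(0)$ and $\|\dot{\tilde\xi}-\dot\xi\|_{L^p}\le\varepsilon$ such that:*

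- *each old eigenvalue remains an eigenvalue, with the same winding number and with energy increased by at most $\varepsilon$;*
- *there are at least $n$ eigenvalues in $(\Lambda,2\Lambda)$ with positive winding number.*

*Proof.* **Step 1: reference trajectories.** By Lemmata 5.3 and 5.4, every trajectory with $\theta(0)=0$ and $\lambda\in[\Lambda,2\Lambda]$ has a contact at each apex of level $k$, and no other contact in those windows. Its last contact is at $a^*$.

Consider the passing continuation from $a^*$, which depends continuously on $\lambda$ by (5.2). For $\lambda=\Lambda$, $q$ has not reached $+\infty$ at time $T$, because $4/3<\pi/2$. For $\lambda=2\Lambda$, it reaches $+\infty$ before $T$, because $\dot q\ge q^2+2\Lambda-1$ and $\pi/(2\sqrt2)<4/3$. So for some $\lambda^*\in(\Lambda,2\Lambda)$ it does so exactly at $T$.

For $0\le i\le n-1$, let $\theta_i^*$ be the trajectory with parameter $\lambda^*$ and $\theta_i^*(0)=0$ that returns at $a_j$ for $j>i$ and passes at every other contact. These trajectories have the same contact times, and none lies strictly between $a_j$ and $a_j'$. By uniqueness,

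$$\theta_j^*-\theta_{j-1}^*\ \begin{cases}=0&\text{on }[0,a_j],\\ \in(0,\pi)&\text{on }(a_j,a_j'),\\ =\pi&\text{on }[a_j',T].\end{cases}\tag{5.6}$$

Also $\theta_0^*(T)=\pi/2+N\pi$ with $N\ge1$. We shall perturb these $n$ trajectories into $n$ *new* eigen-angles $\theta_0,\dots,\theta_{n-1}$. The parameter of $\theta_i$ will be

$$\lambda^*+\eta_1+\dots+\eta_i,\qquad\eta=(\eta_1,\dots,\eta_{n-1})\in[0,\infty)^{n-1}.$$

The old solutions keep their parameters. Their reference trajectories are the old eigen-angles, which have no contact at level $k$ by Lemma 5.3(a).

List the contact times of all reference trajectories as $\tau_1<\dots<\tau_L=a^*$. Choose

$$0=s_0<\tau_1<s_1<\dots<\tau_L<s_L<\min J_k,$$

with no $s_l$ in a window of level $k$. A *state* at $s_l$ consists of $\eta$, the values of all the angles, and the shift $e=\tilde\xi(s_l)-\xi(s_l)$. Let $P_l$ be the state with $\eta=0$, $e=0$ and the reference angles. All neighbourhoods of these states are taken so small that the new parameters lie in $(\Lambda,2\Lambda)$.

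**Step 2: modification at one contact.** Let $\tau=\tau_l$. Call a solution *active* if its reference trajectory has a contact at $\tau$. Take $h$ so small that $[\tau-h,\tau]$ lies in a ramp and to the right of $s_{l-1}$. Put

$$\delta=\xi(\tau)-\xi(\tau-h)+3\Lambda h.$$

Suppose that a solution for the driver $\xi+e$ satisfies $0<u\le1$ on $[\tau-h,\tau)$ and $u(\tau)=0$. Integrating (5.1) gives $u(t)+\int_t^\tau u^{-1}\le\delta$. Consequently

$$u\le\delta\ \text{ on }[\tau-h,\tau],\qquad h\le\delta^2,\qquad h\delta^{-2}\le\int_{\tau-h}^\tau u^{-2}dt.\tag{5.7}$$

For small $h$ this applies to the active reference trajectories. By Jensen's inequality,

$$\delta^ph^{1-p}\le\int_{\tau-h}^\tau(\dot\xi+3\Lambda)^p\,dt\longrightarrow0\qquad(h\to0).\tag{5.8}$$

Given a state at $s_{l-1}$, define $\tilde\xi$ on $[s_{l-1},s_l]$ in four stages.

1. Use $\xi+e$ until $\tau-h$.
2. Sweep the active solutions. If $\tau=a_j$, stop the sweep when
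$$\max_{i\ge j}u_i+\min_{i<j}u_i=0.\tag{5.9}$$
3. Keep the driver constant until $\tau$.
4. Continue with slope $\dot\xi$.

Let a neighbourhood $U'$ of $P_l$ and a number $\varepsilon'>0$ be given. Say that $h$ *works on* a set of initial states if, on that set:

- the construction is defined, and all solutions have finite energy on $[s_{l-1},s_l]$;
- the final state lies in $U'$ and depends continuously on the initial state;
- the slope changes by at most $\varepsilon'$ in $L^p$, and each old energy on this interval increases by at most $\varepsilon'$.

**Claim.** *There is a compact neighbourhood $U$ of $P_{l-1}$ with the following properties.*

*(i) If $\tau$ is not an apex of level $k$, some $h$ works on $U$.*

*(ii) If $\tau=a_j'$ or $\tau=a^*$, all sufficiently small $h$ work on $U$.*

*(iii) If $\tau=a_j$, then for each $c>0$ all sufficiently small $h$ work on $U\cap\{\eta_j\ge c\}$.*

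Consider first (ii) and (iii), where the active solutions are exactly the new ones. For small $U$ they enter the ramp with $0<u\le3/\Lambda$. By Lemma 5.4 and (5.7), the sweep is then defined for all small $h$.

In (iii), take $h\le h(c)$. At time $\tau-h$ we have $\max_{i\ge j}u_i<\min_{i<j}u_i$. By Lemma 2.1, applied after shifting angles by multiples of $\pi$, this persists during the sweep. The left side of (5.9) decreases strictly from a positive to a negative value. So the stopping point is unique and depends continuously on the state. At that point $u_i<0$ for $i\ge j$, and $u_i>0$ for $i<j$.

While the driver is constant, no contact occurs and $\frac d{dt}u^2=2-2uV$. At time $\tau$, each active solution therefore has $0<|u|\le C\delta$, with the sign that its reference trajectory has just after $\tau$. Also $|\tilde\xi-\xi|\le|e|+6\delta$.

Now let $h\to0$, and let the initial state tend to $P_{l-1}$. By (5.2) just after $\tau$, and by ordinary continuous dependence away from contacts, the final state tends to $P_l$. The energies of the inactive solutions tend to their reference values. The change of slope tends to zero by (5.5) and (5.8). For fixed $h$, continuity in the initial state follows from Lemma 5.5. This proves (ii) and (iii).

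For (i), start first from $P_{l-1}$ itself. By (5.7) the sweep is defined, and the same convergence holds as $h\to0$. It remains to bound the energy of an active old solution.

On $[\tau-h,\tau]$ its new energy is at most $(C+1)h\delta^{-2}$, by (5.5) and because $u\le-\delta$ after the sweep. This tends to zero by (5.7), since its old energy is finite.

After $\tau$ the new driver is $\xi+e'$ with $e'>0$. For $|u|\le1$, $V$ increases with $\xi$. Hence the new $u$ stays below the old, negative $u$ on a short interval after $\tau$ that does not depend on $h$. No energy is gained there. On the rest of $[\tau,s_l]$ the energy converges to its old value.

Fix $h$ so that all the required bounds hold strictly. For states sufficiently close to $P_{l-1}$, we have $|e|\le\delta$, and the active solutions satisfy $0<u(\tau-h)\le2\delta$. The same estimates then apply. This proves the Claim.

**Step 3: the terminal correction.** The old solutions and $\theta_0$ have distinct parameters. Apply Lemma 5.6 to their reference trajectories on $[s_L,T]$, with $J=J_k$.

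By the implicit function theorem, for states near $P_L$ we can add a smooth function $\phi$, supported in $J_k$, that restores the reference terminal values of these solutions. The function $\phi$ lies in a finite-dimensional space, depends continuously on the state, and vanishes at $P_L$.

Put $\varepsilon'=\varepsilon/(L+1)$. Choose a compact neighbourhood $U_L$ of $P_L$ so small that no solution has a contact on $[s_L,T]$, that $\sup|\dot\phi|<1$, and that $\|\dot\phi\|_{L^p}$ and the changes of the old energies are at most $\varepsilon'$.

Apply the Claim for $l=L,\dots,1$ to obtain $U_{L-1},\dots,U_0$. When $\tau_l=a_j$, take $U_l$ so small that $\theta_j<\theta_{j-1}+\pi$ on it, as (5.6) allows. Choose $\rho>0$ such that $U_0$ contains every state with $e=0$, all angles zero and $\eta\in[0,\rho]^{n-1}$.

**Step 4: the remaining terminal conditions.** We need to make

$$F_j=\theta_j(T)-\theta_{j-1}(T)-\pi,\qquad1\le j\le n-1,$$

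vanish. Fix working values of $h$ at all contacts other than the $a_j$, with $h\le h(\rho)$ at $a^*$.

If $\eta_j=\rho$, Lemma 5.4 gives $u_j<u_{j-1}$ at time $a^*-h$. By (5.6), $\theta_j$ and $\theta_{j-1}+\pi$ are then approaching the same contact angle, so $\theta_j>\theta_{j-1}+\pi$ at that time. Lemma 2.1 gives $F_j>0$.

We now choose numbers $c_j\in(0,\rho)$ and the value of $h$ at $a_j$, in the order $j=n-1,\dots,1$. Let $a_j=\tau_l$, and suppose the choices have been made for $i>j$. The construction after $s_l$ is then fixed. So $F_j$ is a continuous function on the compact set

$$U_l\cap\{\eta_i\ge c_i\text{ for all }i>j\}.$$

Where $\eta_j=0$, Lemma 2.1 gives $F_j<0$. By compactness there is $c_j\in(0,\rho)$ such that $F_j<0$ on this set wherever $\eta_j\le c_j$. Choose $h$ at $a_j$ by part (iii) of the Claim with $c=c_j$.

The whole construction is now continuous in $\eta\in\prod_j[c_j,\rho]$. We have $F_j<0$ when $\eta_j=c_j$, and $F_j>0$ when $\eta_j=\rho$. The Poincaré–Miranda theorem gives a point where all $F_j$ vanish. (For $n=1$ there is nothing to solve.)

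At this point $\theta_0,\dots,\theta_{n-1}$ are eigen-angles with distinct parameters and winding numbers $N,\dots,N+n-1$. The slope was changed only on ramps of level at most $k$ and on $J_k$. By Lemma 5.5 and Step 3, the resulting driver is $k$-admissible and satisfies the stated bounds. ∎

## 6. Excluding all other eigenvalues

**Lemma 6.1.** *Let $\xi$ be $k$-admissible, and let $\mathcal D$ be a set of its eigenvalues in $(0,2\Lambda_k]$ with positive winding number. There are smooth perturbations of $\xi$, supported in $J_k$ and arbitrarily small in $C^1$, after which $\mathcal D$ is the set of all such eigenvalues. Their winding numbers are unchanged, and their energies change arbitrarily little.*

*Proof.* Let $\Gamma$ be the set of $\lambda\in(0,2\Lambda_k]$ for which there is a finite-energy solution on $[0,\min J_k]$ with $\theta(0)=0$ and at least one contact.

By Lemmata 5.2 and 5.3, the first contact lies on a ramp of level at most $k$. The slope $\dot\xi$ is unbounded near it, since otherwise $\dot u>0$ for small $u>0$. There are only finitely many such times. At a first contact $\theta=\pi-\arctan\xi$, so by Lemma 2.1 each of these times accounts for at most one $\lambda$. Thus $\Gamma$ is finite.

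Small smooth perturbations supported in $J_k$ preserve admissibility and do not change $\Gamma$. By Lemma 5.3(a), $\Gamma$ contains all the eigenvalues in question, before and after the perturbation. The corresponding solutions extend to $T$ without further contacts.

By Lemma 5.6 their terminal values can be moved independently. Keep those that belong to $\mathcal D$, and move all others off $\pi/2+\pi\mathbb Z$. ∎

*Proof of Theorem 5.1.* We construct $k$-admissible drivers $\xi_k$ inductively. If $n_k=0$, put $\xi_k=\xi_{k-1}$. Otherwise apply Proposition 5.7, with all previously selected eigenvalues as the old ones, and select $n_k$ new eigenvalues. Then apply Lemma 6.1 to the set of selected eigenvalues.

We can arrange that $\xi_k(0)=9/4$, that $\|\dot\xi_k-\dot\xi_{k-1}\|_{L^p}\le\varepsilon_k$, and that old energies increase by at most $\varepsilon_k$. Here $\varepsilon_k>0$ may be chosen after $\xi_{k-1}$ is known.

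Suppose $n_k\ge1$, and let $\mathcal N_k$ be the set of winding numbers selected so far. Since winding numbers increase with the eigenvalue, $\xi_k$ has no eigen-angle with winding number in

$$\{1,\dots,\max\mathcal N_k\}\setminus\mathcal N_k.$$

By Lemma 2.2, drivers sufficiently close to $\xi_k$ in the uniform norm have no such eigen-angle with parameter and energy both at most $k$.

Choose the $\varepsilon_k$ with $\sum\varepsilon_k\le\varepsilon$, and decreasing so fast that $\xi_k$ converges uniformly to a driver $\xi$ lying in all these neighbourhoods. The energy of each selected eigenvalue stays bounded along the sequence. By Lemma 2.2 it is an eigenvalue for $\xi$, with the same winding number.

Any other eigenvalue with positive winding number would have a winding number outside $\bigcup\mathcal N_k$. Take $k$ with $n_k\ge1$ so large that $\max\mathcal N_k$ exceeds this winding number, and $k$ exceeds the eigenvalue and its energy. This contradicts the choice of $\xi$.

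It remains to consider winding number zero. For $\lambda\ge0$, the solution with $q(0)=0$ stays above $-1$ until it blows up, because $\dot q>0$ at $q=-1$. So it has no contact before that time. For $\lambda=0$ it remains in $[-1,0]$, and for large $\lambda$ it blows up before $T$. By continuous dependence it first blows up exactly at $T$ for some $\lambda$. By Lemma 2.1 this $\lambda$ is unique. ∎

## 7. The order of growth of the eigenvalues

*Proof of Theorem 1.3.* Necessity follows from Theorem 1.2. For $p=1$, convergence of the series already follows from $\inf\mu_m/m^2>0$.

For sufficiency, multiply $\mu_m$ by a constant so that $\mu_m\ge(100m/T)^2$. With $\Lambda_0=0$, put

$$n_k=\#\{m\ge2:\Lambda_{k-1}<\mu_m\le\Lambda_k\}.$$

Then $n_k\le T/(100\ell_k)$, and Theorem 5.1 applies. The eigenvalue with winding number zero is $\lambda_1$. Hence, for $m\ge2$, $\lambda_m\in(\Lambda_k,2\Lambda_k)$ exactly when $\mu_m\in(\Lambda_{k-1},\Lambda_k]$. For all large $m$ this gives

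$$\mu_m<\lambda_m<2\cdot10^4\,\mu_m .$$

In case (a),

$$\sum_kn_k\Lambda_k^{p-2}\le\sum_m\max(\mu_m,\Lambda_1)^{p-2}.$$

The right side is finite and tends to zero as $\Lambda_1\to\infty$. So $\xi\in W^{1,p}$, and $\|\dot\xi\|_{L^p}$ can be made arbitrarily small.

In case (b), apply Theorem 5.1 with $p=1/(1-\alpha)<2$. Then $\xi_0\in C^{1/2}$ and $\xi-\xi_0\in W^{1,p}\subset C^\alpha$. ∎

*Proof of Corollary 1.4.* Take $\mu_m=m^\gamma$ in Theorem 1.3. The cases $p\ge2$ and $\alpha\ge1/2$ are excluded by Theorem 1.2(3). ∎

## 8. Appendix

### 8.1 Proof of Lemma 5.5

Write $\omega(u)=\min_i|u_i|$. Since $|\omega^r/u_i|\le\omega^{r-1}$, the right side of (5.4) is continuous, and solutions exist. While all $|u_i|\le10\delta$,

$$\psi\le\frac h{10\delta},\qquad\Big|\frac\psi{u_i}\Big|\le\frac1{100},\qquad0\le\psi V_i\le\frac3{10}.$$

Thus $-3/2\le du_i/d\xi\le-1/2$. So the solution stays in $[-9\delta,2\delta]^n$, exists on the whole interval, and uses time at most $6h/10$.

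Each $u_i$ vanishes exactly once. Hence $t(\xi)$ is strictly increasing, and its inverse is absolutely continuous with slope $1/\psi$. The chain rule gives (5.1). Moreover,

$$\int u_i^{-2}dt\le\frac h{\delta^{1+r}}\int|u_i|^{r-2}d\xi\le Ch\delta^{-2},$$

$$\int\dot\xi^p\,dt=\int\psi^{1-p}d\xi\le C\Big(\frac h\delta\Big)^{1-p}\sum_i\int\Big|\frac{u_i}\delta\Big|^{-r(p-1)}d\xi\le Cn\,\delta^ph^{1-p}.$$

Here we used $r>1$, $r(p-1)<1$ and $|du_i/d\xi|\ge1/2$.

For uniqueness, put $f_i(u)=\omega(u)^r/u_i$ and use the maximum norm. We claim that, when $\omega(u)>0$,

$$|f_i(u)-f_i(\tilde u)|\le C\,\omega(u)^{r-2}|u-\tilde u|.$$

If $|u-\tilde u|\le\omega(u)/2$, this follows by differentiating along the segment from $u$ to $\tilde u$. Otherwise $\omega(u)$ and $\omega(\tilde u)$ are at most $3|u-\tilde u|$. The left side is then at most $C|u-\tilde u|^{r-1}$, which gives the claim because $r<2$.

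The other terms in (5.4) are Lipschitz, and $\omega(u)^{r-2}$ is integrable in $\xi$ along every solution. Gronwall's inequality gives uniqueness and continuous dependence. Since $t(\xi)$ is strictly increasing, its inverse also depends continuously on the data. ∎

### 8.2 Proof of Lemma 5.6

Linearizing (2.1) shows that the derivative of $\theta_i(T)$ in the direction $\phi$ is

$$-\int_J\frac{w_i(t)\,\phi(t)}{(q_i(t)+\xi(t))^2}\,dt,$$

where $w_i$ is $\cos^2\theta_i$ times a positive $C^1$ function. It suffices to prove that these $n$ kernels are linearly independent.

The zeros of $\cos\theta_i$ are isolated. If $q_i=q_j$ at some time, with $i\ne j$, then $\dot q_i\neq\dot q_j$ there, because the parameters differ. So we may pass to a subinterval on which the $q_i$ are finite and distinct.

A linear relation between the kernels says that

$$\Psi(t,x)=\sum_i\frac{c_iw_i(t)}{(q_i(t)+x)^2}$$

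vanishes on the graph of $\xi$. All derivatives $\partial_x^j\Psi$ are $C^1$ near this graph. If $\partial_x^j\Psi$ vanishes on the graph, then so does $\partial_x^{j+1}\Psi$. Otherwise the implicit function theorem would make $\xi$ of class $C^1$ on some interval.

Hence the rational function $\Psi(t,\cdot)$ vanishes to infinite order at $\xi(t)$, and so it is zero. Since the $q_i(t)$ are distinct, all $c_i$ vanish. ∎
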